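# THE SIGN OF THE BIAS AND THE SMALLEST MEAN SQUARE ERROR OF THE FOURIER INTEGRAL ESTIMATE

Claude

*Autonomous unpublished manuscript*

The mean square error of the Fourier integral (sinc kernel) estimate of a density is studied at a fixed point, using the scaling parameter that is best for that point and that density. There is a critical degree $p^*$ with $\frac12<p^*<1$. If the characteristic function is $O(|t|^{-p})$ with $p>p^*$, the error is of exact order $1/n$ at almost every point where the density is positive. For each $p<p^*$ this fails for some density. For the uniform density on a suitable set, the error decreases arbitrarily slowly at almost every point of the set.

*Key words and phrases.* Density estimation, Fourier integral estimate, zero-bias bandwidth, saturation, one-sided convergence.

**1. Introduction.** Davis (1975) showed that the bias of the Fourier integral estimate (F.I.E.) with scaling parameter $\lambda$ is $O(\lambda^{1-p})$ when the characteristic function decreases algebraically of degree $p>1$. She concluded that for $p>5$ the F.I.E. has smaller mean square error than the usual kernel estimates. That comparison is made at a point, but with $\lambda$ chosen for the integrated error. The question here is how far the error at a point can be reduced by any nonrandom choice of $\lambda$.

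For the integrated error the rate $1/n$ is well understood. It requires a characteristic function with bounded support (Davis (1977); see also Chacón, Montanero and Nogales (2007)). Further bounds for the F.I.E. are given by Glad, Hjort and Ushakov (2007). At a point, Hazelton (1998) and Sain and Scott (2002) observed that the bias of a nonnegative kernel can vanish for a fixed $\lambda$ where the density is convex, which gives the rate $1/n$ there. This cannot happen near a unique nondegenerate mode.

It will be shown that for the F.I.E. it happens almost everywhere, with no condition on shape, for all densities of exponential decrease and all those of algebraic degree above a constant smaller than 1. The reason is a saturation theorem for a bias of constant sign. Unless the characteristic function has bounded support, the bias cannot both keep one sign and be $O(\lambda^{-\beta_0})$ on a set of positive measure, where $\beta_0<\frac12$ is an absolute constant (Section 3).

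Some smoothness is necessary, and square integrability is not enough. For every degree below a constant larger than $\frac12$, a density is constructed whose bias is positive for all $\lambda$ on a set of probability near one (Section 4). At almost every point of that set no choice of $\lambda$ improves on the rate $n^{-1/5}$. For a uniform density the best rate can be arbitrarily slow (Section 5). The exact critical degree is not determined.

**2. The estimate and its smallest error.** Let $X_1,\dots,X_n$ be independent with density $f$ and characteristic function $\Phi$. The F.I.E. is

$$f^\lambda(x)=n^{-1}\sum_{j=1}^n K_\lambda(x-X_j),\qquad K_\lambda(x)=(\pi x)^{-1}\sin\lambda x .$$

Its expected value and its bias, with the sign convention of Davis's Section 2, are

$$S_\lambda f(x)=(2\pi)^{-1}\int_{-\lambda}^{\lambda}\Phi(t)e^{-itx}\,dt,\qquad b(\lambda,x)=f(x)-S_\lambda f(x).$$

The density has *algebraic degree* $p$ if $|t|^p|\Phi(t)|$ has a finite positive limit. The smallest mean square error at $x$ is

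$$M_n(x)=\inf_{\lambda>0}\mathrm E\,(f^\lambda(x)-f(x))^2=\inf_{\lambda>0}\{n^{-1}V(\lambda,x)+b(\lambda,x)^2\},$$

where $V(\lambda,x)=\operatorname{Var}K_\lambda(x-X_1)$. This variance is positive, since $K_\lambda$ is analytic and not constant.

Let $x$ be a Lebesgue point with $f(x)>0$. The function $\pi K_\lambda^2/\lambda$ is a Fejér kernel, so $(K_\lambda^2*f)(x)\sim\lambda f(x)/\pi$. Since $(f-b)^2\le 2f^2+2b^2$, there is a $\lambda(x)$ such that

$$V(\lambda,x)+n\,b(\lambda,x)^2\ \ge\ (K_\lambda^2*f)(x)-2f(x)^2\ \ge\ \lambda f(x)/4,\qquad n\ge2,\ \lambda\ge\lambda(x). \tag{2.1}$$

Thus $V+nb^2$ can stay bounded only if $\lambda$ stays bounded. Both $V$ and $b$ are continuous on $[0,\infty)$, and $b(0,x)>0$. It follows by compactness that

$$\lim_{n\to\infty}nM_n(x)=\min\{V(\lambda,x):\lambda>0,\ b(\lambda,x)=0\}>0, \tag{2.2}$$

where the minimum of the empty set is $\infty$. The rate $1/n$ is therefore attained exactly when the bias has a zero.

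Below, $|E|$ is Lebesgue measure, and $C$ is an absolute constant that may change from line to line.

**3. Rate of convergence of a bias of constant sign.** In this section $f$ may be any real integrable function. Suppose that $\Phi$ does not have bounded support, that $E$ is a compact set of positive measure, and that

$$0\le b(\lambda,x)\le B\lambda^{-\beta'},\qquad x\in E,\ \lambda\ge\lambda_0>0, \tag{3.1}$$

where $\frac14<\beta'<\frac12$. It will be shown that $\beta'$ cannot be close to $\frac12$. The bias has no low frequencies, so its positive values on $E$ must be balanced by negative values nearby. Near a suitably chosen interval, (3.1) leaves too little room for them.

Put $P(s,t;x)=\pi^{-1}\int_s^t\Phi(v)e^{-ivx}\,dv$, so that $\operatorname{Re}P(s,t;x)=b(s,x)-b(t,x)$. Integration by parts gives

$$P(s,t;x)=P(s,t;y)e^{-it(x-y)}+i(x-y)\int_s^tP(s,v;y)e^{-iv(x-y)}\,dv \tag{3.2}$$

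and $\partial_xP(s,t;x)=-itP(s,t;x)+i\int_s^tP(s,v;x)\,dv$.

Fix $L\ge4$. For a closed dyadic interval $I$ with center $x_I$, let

$$\lambda_I=L/|I|,\qquad m(I)=|E\cap I|/|I|,\qquad H(I)=\max_{\lambda_I\le s\le t\le2\lambda_I}|P(s,t;x_I)|.$$

The two identities show that, for $x\in I$ and $\lambda_I\le s\le t\le 2\lambda_I$,

$$|P(s,t;x)|\le LH(I),\qquad |\partial_xP(s,t;x)|\le3L\lambda_IH(I). \tag{3.3}$$

Let $\mathscr I$ be the family of dyadic intervals with $m(I)\ge\frac12$ and $\lambda_I\ge\lambda_0$.

LEMMA 3.1. *If $I\in\mathscr I$, then $H(I)\le CLB\lambda_I^{-\beta'}$.*

PROOF. Let $h$ be the maximum defining $H(I)$, restricted to $t-s\le\delta/|I|$, and let $s,t$ attain it. By (3.2), for some real $\theta$,

$$|\operatorname{Re}P(s,t;x)|\ge h(|\cos(tx+\theta)|-\delta),\qquad x\in I.$$

Since $t|I|\ge\pi$, for a small absolute $\delta$ the inequality $|\cos(tx+\theta)|\ge2\delta$ holds on more than half of $I$, and hence at a point of $E$. Thus $\delta h\le B\lambda_I^{-\beta'}$. Finally, $H(I)\le(1+L/\delta)h$. ∎

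Fix $\frac14\le\beta<\beta'$ and $0<\varepsilon<\frac12$. For $a>0$, the lemma shows that $|I|^{-\beta}e^{am(I)}H(I)$ attains a maximum $Z_0$ on $\mathscr I$, say at $I_0$.

Since $\Phi$ has unbounded support, there are arbitrarily small lengths for which every $H(I)$ is positive. By the Lebesgue density theorem, some $I\in\mathscr I$ has $H(I)>0$ and $m(I)>1-\varepsilon/2$. Hence $Z_0>0$. Moreover $|I|^{-\beta}H(I)$ is bounded on $\mathscr I$, so $a$ may be fixed so large that $m(I_0)\ge1-\varepsilon$. Put

$$Z(I)=Z_0|I|^\beta e^{-am(I)},\qquad \rho(I)=H(I)/Z(I).$$

Then $\rho\le1$ on $\mathscr I$, and $\rho(I_0)=1$.

For $I\in\mathscr I$, let $I^{(j)}$ maximize $m$ among the dyadic subintervals of $I$ of length $2^{-j}|I|$. Define

$$A_j=a\{m(I^{(j)})-m(I)\},\qquad T_k=\sum_{0\le j<k}2^{(1-2\beta)j}e^{-2A_j}\rho(I^{(j)})^2 .$$

Note that $0=A_0\le A_1\le\cdots$ and that $I^{(j)}\in\mathscr I$.

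LEMMA 3.2. *There is an absolute constant $C_0\ge1$, not depending on $L$, such that if $I\in\mathscr I$ and $m(I)\ge1-\varepsilon$, then*

$$\rho(I)\le C_0L^{-4}+C_0L^3\big\{2^{-k/8}+[(A_k/k+\varepsilon)T_k]^{1/2}\big\},\qquad k\ge1, \tag{3.4}$$

$$\rho(I)\le C_0L^{-4}+C_0L^3(\varepsilon T_\infty)^{1/2}. \tag{3.5}$$

PROOF. After translating, dilating and multiplying $f$ by a positive constant, it may be assumed that $I=[-L/2,L/2]$, $\lambda_I=1$ and $Z(I)=1$. For $1\le s\le2$ let

$$u_s(x)=\operatorname{Re}P(s,2^k;x)=b(s,x)-b(2^k,x).$$

(a) *The size of $u_s$.* Put $h_j=H(I^{(j)})$. Then $h_j\le2^{-j/4}$ and $\sum_{j<k}2^jh_j^2=T_k$. Divide $[s,2^k]$ at the powers of 2. To the part in $[2^j,2^{j+1}]$ apply (3.2), with $y$ the center of $I^{(j)}$. This gives

$$P(s,2^k;x)=R(x)+x\int g(v)e^{-ivx}\,dv-\int\tilde g(v)e^{-ivx}\,dv .$$

Here $g$ vanishes outside $[s,2^k]$, $|g|\le h_j$ on $(2^j,2^{j+1})$, $|\tilde g|\le L|g|$, and

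$$|R|\le\sum_{j<k}h_j\le\min\{C,(2T_k)^{1/2}\}.$$

By Plancherel's theorem,

$$\int_Iu_s^2\le CL^2T_k. \tag{3.6}$$

For a smooth function $\sigma$, write $\|\sigma\|=\sup(1+|x|)^3(|\sigma|+|\sigma'|+|\sigma''|)$. The Fourier transforms of $\sigma$ and $x\sigma$ have $L^1$ norms at most $C\|\sigma\|$. Since $|g|\le1$,

$$\Big|\int u_s\sigma\Big|\le CL\|\sigma\|. \tag{3.7}$$

(b) *The negative part of $u_s$.* Call a dyadic $J\subset I$ of length $2^{-k}L$ *good* if every dyadic $J'$ with $J\subset J'\subset I$ satisfies

$$m(J')\ge\tfrac12,\qquad a\{m(I)-m(J')\}\le(k\log2)/8 .$$

Through the first $k$ bisections of $I$, the quantities $1-m(J')$ and $A_k+a\{m(I)-m(J')\}$ are nonnegative martingales. Their means are at most $\varepsilon$ and $A_k$. By the maximal inequality, the intervals that are not good have total length at most $CL(\varepsilon+A_k/k)$.

Let $J$ be good, and let $I=J_0\supset\cdots\supset J_k=J$ be its chain of ancestors. Continue the chain by always taking a half with the larger value of $m$. Every $J_j$ belongs to $\mathscr I$, and

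$$H(J_j)\le Z(J_j)\le2^{-j/4+k/8},\qquad j\ge0.$$

The common point $y$ of these intervals lies in $E$, because $E$ is closed. By (3.1) and (3.3),

$$u_s(y)\ge-b(2^k,y)=-\sum_{j\ge k}\operatorname{Re}P(2^j,2^{j+1};y)\ge-CL2^{-k/8}.$$

Also by (3.3), $|u_s'|\le3L\sum_{j<k}2^jH(J_j)\le CL2^{7k/8}$ on $J$. Hence $u_s\ge-CL^22^{-k/8}$ throughout $J$. On the remaining intervals use (3.6) and the Schwarz inequality. The result is

$$\int_Iu_s^-\le CL^3\big\{2^{-k/8}+[(A_k/k+\varepsilon)T_k]^{1/2}\big\}. \tag{3.8}$$

Alternatively, use $u_s\ge-b(2^k,\cdot)$ on $E$ and (3.6) on $I\setminus E$. Then, uniformly in $s$,

$$\int_Iu_s^-\le CL^3(\varepsilon T_\infty)^{1/2}+o(1),\qquad k\to\infty. \tag{3.9}$$

(c) *Recovery of $H(I)$.* Fix a Schwartz function $\kappa$ such that $\int\kappa(x)e^{-ivx}\,dx$ equals 2 on $[1,2]$ and 0 on $[-2,-1]$. Then $P(s,t;0)=\int(u_s-u_t)\kappa$ for $1\le s\le t\le2$, so

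$$\rho(I)=H(I)\le2\sup_s\Big|\int u_s\kappa\Big| .$$

Let $\chi$ be the convolution of $(x^{-1}\sin(x/10))^8$ with $(1+x^2)^{-4}$, multiplied by a constant large enough that $\chi\ge|\kappa|$. The function $\chi$ and its first two derivatives are $O(|x|^{-8})$. Its Fourier transform vanishes outside $(-1,1)$, so $\int u_s\chi=0$.

For a suitable $\omega$ of modulus one, the function $\sigma=\chi-\operatorname{Re}(\omega\kappa)$ therefore satisfies $0\le\sigma\le C$ and $|\int u_s\kappa|=-\int u_s\sigma$. Fix a smooth $\zeta$ with $0\le\zeta\le1$, equal to 1 on $[-\frac14,\frac14]$ and to 0 outside $[-\frac12,\frac12]$. Then $\|\sigma\cdot(1-\zeta(\cdot/L))\|\le CL^{-5}$. Splitting $\sigma$ by this cutoff and using (3.7),

$$\Big|\int u_s\kappa\Big|\le C\int_Iu_s^-+CL^{-4}.$$

Now (3.8) and (3.9) give the assertions. ∎

These inequalities lead to the saturation theorem.

THEOREM 3.3. *There is an absolute constant $\beta_0\in(\frac14,\frac12)$ with the following property. Let $f$ be real and integrable, and let $\Phi$ have unbounded support. Then at almost every $x$ where $b(\lambda,x)=O(\lambda^{-\beta_0})$, the bias takes both positive and negative values for arbitrarily large $\lambda$.*

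PROOF. Suppose not. Then there are counterexamples $f_\nu$ with exponents $\beta'_\nu\uparrow\frac12$. For each of them (3.1) can be arranged, by a countable decomposition of the exceptional set, passage to a compact subset, and replacement of $f_\nu$ by $-f_\nu$ if necessary.

Make the construction above with $L=4C_0^2$, $\beta_\nu\to\frac12$ and $\varepsilon_\nu\to0$. Let $A_j$ and $T_k$ refer to $I_0$, with the index $\nu$ suppressed. Choose $k_0$ with $C_0L^32^{-k_0/8}\le\frac14$, and put $c_0=(2C_0L^3)^{-2}$. Since $\rho(I_0)=1$, Lemma 3.2 gives

$$(A_k/k+\varepsilon)T_k\ge c_0\quad(k\ge k_0),\qquad \varepsilon T_\infty\ge c_0. \tag{3.10}$$

Along a subsequence, $A_j\to\bar A_j\in[0,\infty]$ and $\rho(I_0^{(j)})\to\bar\rho_j$ for every $j$. Let $\bar A=\lim_j\bar A_j$.

*Case 1: $\bar A<\infty$.* Apply (3.4) to $I_0^{(j)}$. For that interval, $A_k$ is replaced by a number at most $A_{j+k}-A_j$, and $T_k$ by a number at most $k2^{(1-2\beta)k}$. Letting $\nu\to\infty$ and then $k\to\infty$,

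$$\bar\rho_j\le C_0L^{-4}+C_0L^3(\bar A-\bar A_j)^{1/2}.$$

Thus $\limsup\bar\rho_j\le C_0L^{-4}$. The same two limits in (3.10) give

$$c_0\le\bar A\,\limsup_{k\to\infty} k^{-1}\sum_{j<k}e^{-2\bar A_j}\bar\rho_j^{\,2}\le\bar Ae^{-2\bar A}C_0^2L^{-8}\le C_0^2L^{-8}.$$

This says that $L\le2C_0^2$, a contradiction.

*Case 2: $\bar A=\infty$.* Let $U_k=\sum_{j<k}2^{(1-2\beta)j}e^{-2A_j}\ge T_k$, and let $\delta=(1-2\beta)\log2+2\varepsilon$, which tends to zero as $\nu\to\infty$. By (3.10), $A_k\ge k(c_0/U_k-\varepsilon)$, so

$$U_{k+1}-U_k\le\exp\{k(\delta-2c_0/U_k)\},\qquad k\ge k_0. \tag{3.11}$$

Choose $\eta>0$ with $(1+2/c_0)e^{-c_0/(2\eta)}\le1$. Since $\bar A_j\to\infty$, there is a $k_1\ge k_0$ with $\sum_{j<k_1}e^{-2\bar A_j}<\eta k_1$. Put $Q=\eta k_1$; then $Q>1$. For all large $\nu$, both $U_{k_1}<Q$ and $\delta\le c_0/(2Q)$.

As long as $U_k\le2Q$, the right side of (3.11) is at most $e^{-c_0k/(2Q)}$. Also

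$$\sum_{k\ge k_1}e^{-c_0k/(2Q)}\le(1+2Q/c_0)e^{-c_0/(2\eta)}\le Q .$$

By induction, $U_k\le2Q$ for all $k$. Hence $\varepsilon T_\infty\le2Q\varepsilon\to0$, contrary to (3.10). ∎

A related restriction on one-sided behavior is the theorem of Konyagin (1988) that a trigonometric series cannot converge to $+\infty$ on a set of positive measure. One-sided convergence to a finite limit is possible, as the next section shows, so Theorem 3.3 needs a hypothesis on the rate.

**4. Densities for which the bias does not vanish.** The examples satisfy $0\le f\le1$ and $S_\lambda f(x)<1$ for all $\lambda$ and $x$, with $f=1$ on a large set. They are built by repeatedly adding an oscillation proportional to $f(1-f)$. Nazarov and Olevskii (2018) used this device to produce indicator functions, and Kislyakov and Perstneva (2021) obtained indicators with uniformly bounded Fourier sums. Katznelson (1965) constructed a singular measure with nonnegative partial sums.

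Here the partial integrals must stay below the maximum of $f$, and for the algebraic examples an oscillation must be added at every dyadic scale. This is made possible by a choice of signs, obtained by iterating the random sign argument of Salem and Zygmund (1954).

LEMMA 4.1. *For every finitely supported real sequence $(a_m)$ there are signs $\xi_m=\pm1$ such that, for every finite interval $J$ of integers and every $\eta>0$,*

$$\sup_\theta\Big|\sum_{m\in J}\xi_ma_me^{im\theta}\Big|\le C_\eta(\#J)^{1/2+\eta}\max_{m\in J}|a_m| ,$$

*where $C_\eta$ depends only on $\eta$.*

PROOF. Let $n_l=2^{2^l}$, and call the intervals $[qn_l,(q+1)n_l)$, $q$ an integer, the $l$-blocks. Signs will be chosen by induction on $l$ so that for $J$ inside an $l$-block the supremum is at most $B_l(\#J)^{1/2}\max_J|a_m|$. For $l=0$ take $B_0=\sqrt2$.

An $(l+1)$-block consists of $n_l$ $l$-blocks. Multiply their signs by independent random signs, one for each $l$-block. This preserves all earlier bounds. Let $U$ be a union of consecutive $l$-blocks within it, and fix $\theta$. By Hoeffding's inequality, the modulus of the sum over $U$ exceeds $tB_l(\#U)^{1/2}\max_U|a_m|$ with probability at most $4e^{-t^2/4}$. By Bernstein's inequality for trigonometric polynomials, the supremum over $\theta$ is at most twice the maximum over $7n_{l+1}$ equally spaced points.

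There are at most $7n_l^4$ such pairs $(U,\theta)$, so some choice works for all of them with $t=C2^{l/2}$. Any interval in the $(l+1)$-block consists of at most one set $U$ and two intervals inside $l$-blocks. Thus one may take $B_{l+1}=(2t+2)B_l$, and $\log B_l=O(l^2)$.

After a translation the support of $(a_m)$ lies in one block, where the induction stops. An arbitrary $J$ meets at most two $l$-blocks if $l$ is the least index with $n_l\ge\#J$. For that index, $B_l\le C_\eta(\#J)^\eta$. ∎

Fix a smooth $v$ with compact support in $(0,1)$ such that $w=v''$ satisfies $|w|\le1$ and $\mu=2\int_0^{1/2}w>0$. Let $0<c\le c_1$, where $c_1$ is a sufficiently small absolute constant; in particular $(1+c_1)/(1-c_1)\le2^{1/8}$. Let $f_0$ be the Cauchy density with scale $1/c$, so that

$$f_0\le c,\qquad|f_0'|\le cf_0,\qquad|S_\lambda f_0-f_0|\le c\min(1,\lambda^{-1}).$$

Call $[m2^{-j},(m+1)2^{-j})$ the $m$th cell of level $j$. For $j\ge0$ put $D_j=1-f_j$, $r_j=f_jD_j$, and

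$$f_{j+1}=f_j+d_j,\qquad d_j(x)=\sum_m\xi_{jm}a_{jm}w(2^jx-m).$$

For now it is required only that finitely many $a_{jm}$ be nonzero at each level, and that $0\le a_{jm}\le c\inf r_j$, the infimum being over the $m$th cell. The signs at each level are those of Lemma 4.1.

Since $|d_j|\le cr_j$, it follows that $0<f_j<1$ and that $r_{j+1}/r_j$ and $D_{j+1}/D_j$ lie in $[1-c,1+c]$. Therefore

$$|f_j'|\le2cr_0+Cc\sum_{l<j}2^lr_l\le Cc2^jr_j .$$

For $c_1$ small, $r_j$ and $D_j$ thus vary by at most a factor 2 on any interval of length $2^{-j}$. More generally,

$$D_j(y)\le C(1+2^j|x-y|)^{1/8}D_j(x). \tag{4.1}$$

Indeed, let $l$ be the largest index in $[0,j]$ with $2^l|x-y|\le1$, or $l=0$ if there is none. Then $D_l(y)\le2D_l(x)$, and passing from level $l$ to level $j$ multiplies the ratio by at most $2^{(j-l)/8}$.

Let $F_j$ be the step function obtained by averaging $f_j$ over the cells of level $j$. Since $d_j$ has mean zero on these cells, $(F_j)$ is a bounded martingale on each cell of level 0. Its almost everywhere limit $f$ has the same integral as $f_j$ over each cell of level $j$. Hence $f$ is a density. Since $K_\lambda$ is Lipschitz, it also follows that $S_\lambda f_j(x)\to S_\lambda f(x)$.

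LEMMA 4.2. *Let $j(\lambda)$ be the number of integers $j\ge0$ with $2^j\le\lambda$. For all $x$ and all $\lambda>0$,*

$$\tfrac12D_{j(\lambda)}(x)\le1-S_\lambda f(x)\le\tfrac32D_{j(\lambda)}(x).$$

PROOF. Let $\hat w(t)=\int w(x)e^{itx}\,dx$. This is a Schwartz function with $\hat w(0)=\hat w'(0)=0$. For $\tau>0$ put $e_\tau=S_\tau w-1_{\{\tau\ge1\}}w$ and $\tau_*=\min(\tau,\tau^{-1})$. Up to sign, $2\pi e_\tau(z)$ is the integral of $\hat w(t)e^{-itz}$ over $|t|\le\tau$ if $\tau<1$, and over $|t|>\tau$ otherwise. Hence $|e_\tau|\le C\tau_*$, and two integrations by parts give

$$e_\tau(z)=-(\pi z)^{-1}\operatorname{Im}\{\hat w(\tau)e^{-i\tau z}\}+O(\tau_*z^{-2}),\qquad|z|\ge1. \tag{4.2}$$

With $\tau=\lambda2^{-j}$ and $y=2^jx$,

$$S_\lambda d_j(x)-1_{\{j<j(\lambda)\}}d_j(x)=\sum_m\xi_{jm}a_{jm}e_\tau(y-m). \tag{4.3}$$

By (4.1), $a_{jm}\le Cc(1+|y-m|)^{1/8}D_j(x)$. The terms with $|y-m|<1$ and the remainders in (4.2) therefore contribute at most $Cc\tau_*D_j(x)$.

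For the main terms, consider a range $2^l\le\pm(y-m)<2^{l+1}$ with $l\ge0$. Summation by parts and Lemma 4.1 with $\eta=\frac16$ give, on this range,

$$\Big|\sum\frac{\xi_{jm}a_{jm}e^{i\tau m}}{y-m}\Big|\le Cc\,2^{-l+2l/3+l/8}D_j(x).$$

These bounds are summable in $l$. So (4.3) is at most $Cc\tau_*D_j(x)$ in modulus.

Now $\tau_*\le2^{1-|j-j(\lambda)|}$ and $D_j\le(4/3)^{|j-j(\lambda)|}D_{j(\lambda)}$. Also $|S_\lambda f_0-f_0|\le4cD_{j(\lambda)}$. Summing over $j$ gives $|S_\lambda f-f_{j(\lambda)}|\le CcD_{j(\lambda)}$, which proves the lemma for $c_1$ small. ∎

The amplitudes are now chosen so as to drive $F_j$ toward 0 and 1. Certain cells will be called *active*, and the others receive amplitude zero. On an active cell of level $j$, let $r=\inf r_j$, and let $\Delta$ be the average of $f_j-F_j$ over the left half. Take $a_{jm}=cr$ if $|\Delta|\le\mu cr/2$, and $a_{jm}=0$ otherwise. Write $\Psi(y)=\{y(1-y)\}^{1/2}$. Since $F_j$ is a value of $f_j$ on the cell, for either choice of sign

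$$|F_{j+1}-F_j|=|\Delta+\xi_{jm}\mu a_{jm}|\ge\mu cr/2\ge\mu c\,\Psi(F_j)^2/4 .$$

From $\Psi''=-1/(4\Psi^3)$ it follows that

$$\tfrac12\{\Psi(y+h)+\Psi(y-h)\}\le\Psi(y)-h^2/(24\Psi(y)^3),\qquad|h|\le\Psi(y)^2.$$

By concavity, the left side decreases as $|h|$ increases. Define $\alpha=\alpha(c)>0$ by $2^{-\alpha}=1-\mu^2c^2/384$. Then on every active cell $I$ of level $j$,

$$\int_I\Psi(F_{j+1})\le2^{-\alpha}\int_I\Psi(F_j). \tag{4.4}$$

On the other cells the same inequality holds with the factor 1.

THEOREM 4.3. *Let $\delta(\lambda)$ decrease to zero. There is a set $E$ with $|E|=1$ such that, for the density $f=1_E$ and every $x\in E$, the bias is positive for all $\lambda>0$, tends to zero, and satisfies $b(\lambda,x)\ge\delta(\lambda)$ for all large $\lambda$.*

PROOF. Choose levels $j_1<j_2<\cdots$ with $\delta(2^{j_l})\le(1-c)^l/4$. Let the active cells be those of level $j_l$ in $[-l,l)$, for $l\ge1$. By (4.4), the integral of $\Psi(F_j)$ over any bounded interval tends to zero. Hence $f=1_E$ almost everywhere, where $E=\{x:F_j(x)\to1\}$.

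On $E$ the bias is $1-S_\lambda f$, and $D_j\le2(1-F_j)\to0$. Lemma 4.2 shows that the bias is positive and tends to zero. For $2^{j_l}\le\lambda<2^{j_{l+1}}$ it gives $b(\lambda,x)\ge(1-c)^l/4\ge\delta(\lambda)$. ∎

THEOREM 4.4. *There is an absolute constant $p_0>\frac12$ with the following property. For $0<p<p_0$ and $0<\varepsilon<1$, there are a density of algebraic degree $p$, a set $E$ of probability greater than $1-\varepsilon$, and constants $c',\alpha'>0$ such that, for every $x\in E$,*

$$b(\lambda,x)\ge c'(1+\lambda)^{-1/8}\quad\text{for all }\lambda>0,\qquad b(\lambda,x)=O(\lambda^{-\alpha'}).$$

PROOF. Let $p_0=\frac12+\alpha(c_1)$, and write $\gamma=-\log_2(1-c)\le\frac18$. Take $c=c_1$ if $p\ge\frac18$. Otherwise take $c$ so small that $\gamma\le p$. In both cases $\gamma\le p<\frac12+\alpha$.

For a large integer $N$, put $G_{-1}=[-N,N)$ and

$$G_j=\{x\in G_{j-1}:\Psi(F_j(x))\le N^22^{-\alpha j/2}\}.$$

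Let the active cells of level $j$ be those in $G_j$. By (4.4) and induction, $\int_{G_{j-1}}\Psi(F_j)\le N2^{-\alpha j}$. Hence $|G_{j-1}\setminus G_j|\le N^{-1}2^{-\alpha j/2}$, and $G=\bigcap G_j$ omits a subset of $[-N,N)$ of measure $O(1/N)$.

Since $a_{jm}\le N^42^{-\alpha j}$, the functions $f_j$ converge uniformly to a continuous version of $f$, and $F_j\to f$ everywhere. On $G$ the only values of $f$ are 0 and 1. The set $E=G\cap\{f=1\}$ therefore satisfies

$$\int_Ef\ge\int_{-N}^Nf_0-O(1/N)>1-\varepsilon/2$$

for $N$ large. Fix such an $N$. For $x\in E$ one has $D_j(x)\ge\frac12\,2^{-\gamma j}$ and $D_j(x)\le2(1-F_j(x))=O(2^{-\alpha j})$. By Lemma 4.2, the bias for $f$ on $E$ is at least $\frac18(1+\lambda)^{-\gamma}$ and is $O(\lambda^{-\alpha})$.

Choose $q$ with $p<q<\frac12+\alpha$. Lemma 4.1, applied to the $2^{j+1}N$ cells in $[-N,N)$, gives

$$|\hat d_j(t)|=2^{-j}|\hat w(2^{-j}t)|\,\Big|\sum_m\xi_{jm}a_{jm}e^{im2^{-j}t}\Big|=O\big(2^{-qj}|\hat w(2^{-j}t)|\big)$$

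uniformly in $j$ and $t$. Since $|\hat w(t)|\le C\min(1,t^{-2})$ and $0<q<2$, summing over $j$ shows that $\Phi(t)=O(|t|^{-q})$.

Finally, let $g$ be the gamma density of shape $p$, translated to begin at $N+1$. Its characteristic function is $(1-it)^{-p}e^{it(N+1)}$. For $|x|\le N$, the Riemann–Lebesgue lemma gives $S_\lambda g(x)\to0=g(x)$. One integration by parts then gives, uniformly for $|x|\le N$,

$$|S_\lambda g(x)|\le\pi^{-1}\Big|\int_\lambda^\infty(1-it)^{-p}e^{it(N+1-x)}\,dt\Big|=O((1+\lambda)^{-p}).$$

For $0<s<1$, the mixture $(1-s)f+sg$ has algebraic degree $p$. Because $\gamma\le\min(p,\frac18)$, it has the other stated properties when $s$ is small. ∎

In particular, the exponent in Theorem 3.3 cannot be taken arbitrarily close to zero.

**5. Comparison of the smallest mean square errors.** To apply Theorem 3.3, a rate for the bias is needed only almost everywhere. The Carleson–Hunt inequality on the line states that

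$$\big\|\sup_\lambda|S_\lambda g|\big\|_2\le C\|g\|_2,\qquad g\in L^2$$

(Carleson (1966), Hunt (1968), Kenig and Tomas (1980)). If $g=f-S_{2^j}f$, then $b(\lambda,\cdot)=g-S_\lambda g$ for $\lambda\ge2^j$. Hence

$$\sum_{j\ge0}2^{2\beta_0j}\int\sup_{\lambda\ge2^j}b(\lambda,x)^2\,dx\le C\int|t|^{2\beta_0}|\Phi(t)|^2\,dt .$$

When the right side is finite, $b(\lambda,x)=O(\lambda^{-\beta_0})$ almost everywhere. Theorem 3.3 then supplies zeros of the bias, unless $\Phi$ has bounded support. In that case the bias vanishes almost everywhere for all large $\lambda$. Together with (2.2), this proves:

THEOREM 5.1. *Let $f$ be a density with $\int|t|^{2\beta_0}|\Phi(t)|^2\,dt<\infty$. This holds if $\Phi(t)=O(|t|^{-p})$ with $p>\frac12+\beta_0$, and so whenever $\Phi(t)=O(|t|^{-1})$. Then at almost every $x$ the F.I.E. is exactly unbiased for arbitrarily large values of $\lambda$. At almost every $x$ with $f(x)>0$, $nM_n(x)$ tends to the finite positive limit* (2.2).

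The examples give lower bounds valid for all choices of $\lambda$.

THEOREM 5.2. (a) *For $0<p<p_0$ and $0<\varepsilon<1$, there is a density of algebraic degree $p$ such that $\liminf n^{1/5}M_n(x)>0$ on a set of probability greater than $1-\varepsilon$.*

(b) *For every positive sequence $\delta_n\to0$, there is a density $1_E$ such that, at almost every $x\in E$, $M_n(x)\ge\delta_n$ for all large $n$.*

PROOF. For (a), take a Lebesgue point in the set $E$ of Theorem 4.4. If $\lambda\le n^{4/5}$, the squared bias is at least a constant times $n^{-1/5}$. If $\lambda>n^{4/5}$, use (2.1).

For (b), apply Theorem 4.3 with $\delta(n)^2\ge\delta_n$, and take a Lebesgue point in $E$. The bias is bounded away from zero on bounded ranges of $\lambda$. So for large $n$ it is at least $\delta(n)$ for all $\lambda\le n$. For $\lambda>n$ the mean square error is at least $\frac14$, by (2.1). ∎

Let $p^*$ be the infimum of those $p>0$ such that every density with $\Phi(t)=O(|t|^{-p})$ has $M_n(x)=O(1/n)$ almost everywhere on $\{f>0\}$. By (2.2), this order is then exact. Theorems 5.1 and 5.2 give:

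COROLLARY 5.3. $\ \frac12<p_0\le p^*\le\frac12+\beta_0<1$.

Thus the critical degree is neither $\frac12$, the threshold for square integrability of $\Phi$, nor 1, the threshold for absolute convergence and for Davis's rate.

The best $\lambda$ depends on the unknown $f$, and no uniformity in $x$ or $f$ is claimed for (2.2). Theorem 5.1 describes what the family of estimates can attain and gives no rule for choosing $\lambda$ from the data. For nonnegative kernels and $L^1$ error, Devroye and Lugosi (2000) show that no such rule matches the best local choice for all densities.

EXAMPLES.

(i) For a normal density, $M_n(x)$ is of order $1/n$ almost everywhere. The mean is an exceptional point, since there $b=\pi^{-1}\int_\lambda^\infty e^{-\sigma^2t^2/2}\,dt>0$. So "almost every" cannot be replaced by "every" in Theorems 3.3 and 5.1.

(ii) For the chi-square density with $r$ degrees of freedom, $p=r/2$. Davis's comparison favors the F.I.E. when $r>10$. Theorem 5.1 gives the order $1/n$ at almost every $x>0$ for all $r\ge2$. This includes the exponential density, for which she ranked the F.I.E. below the Cauchy and Fejér kernels.

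(iii) Let $f$ be normal, or chi-square with $r\ge3$, and let $K$ be a bounded, even, nonnegative kernel with finite variance. The bias for $K$ at the mode is positive for every $\lambda$. By continuity it stays bounded away from zero near the mode on any bounded range of $\lambda$. For large $\lambda$ it is at least a constant times $\lambda^{-2}$ near the mode, since $f''<0$ there, and the variance is of order $\lambda/n$. So on a whole interval no choice of $\lambda$ improves on $n^{-4/5}$, whereas the F.I.E. attains $1/n$ at almost every point of that interval.
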